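# Uniform Convergence and Worst-Case Times for Consensus Driven by the Geometric Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polynomial, entropic and scaling-invariant protocols of Mangesius, Xue and Hirche reach consensus exponentially fast, with constants that depend on the initial state. We measure disagreement by the ratio of the largest to the smallest state, and determine on every fixed strongly connected digraph when the constants need only depend on the consensus value. This is always so for the scaling-invariant protocol and never for the entropic one. For the polynomial protocol it is equivalent to a spectral radius condition. For normalized weights, the worst-case time of the polynomial protocol over all positive initial states is the maximal hitting time plus the mixing time of a random walk, up to a logarithmic factor. For the scaling-invariant protocol with arbitrary weights, we find the worst-case time at fixed accuracy up to a constant factor. For reversible weights, both times are determined up to universal constants at all small accuracies. We also prove the conjectured upper bound on the consensus value of the normalized polynomial protocol, and disprove the conjectured lower bound.

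## I. Introduction

An exponential convergence estimate tells an agent when to stop only if its constants are known. These usually depend on the initial disagreement, which no single agent can observe. The difficulty is acute for networks driven by the geometric mean, whose states may be concentrations or likelihoods spread over many orders of magnitude.

Mangesius, Xue and Hirche [1] introduced three such networks. Their main theorem gives exponential convergence on strongly connected digraphs, assumed balanced for the polynomial protocol, to a value between the extreme initial states. The constants in its proof depend on these extreme states. For normalized balanced weights, they conjectured that the polynomial consensus value lies between the arithmetic mean of the initial state and the arithmetic-geometric mean of its arithmetic and geometric means.

Convergence is now known for large classes of non-linear networks [2]–[4], with exponential estimates obtained through the Hilbert metric in [5]. To our knowledge, these results give no time bound for the protocols of [1] that is uniform in the initial spread. In logarithmic coordinates and after a change of time, the normalized polynomial protocol has the form studied in [6], [7], where a prescribed settling time is obtained from an unbounded gain. Here all gains are constant.

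Our tools come largely from non-linear diffusion. We use one-sided estimates of Aronson–Bénilan type [8], the scaling argument of Bénilan and Crandall [9], and an exponential integrability argument modelled on Brezis and Merle [11]. The closest work on graphs that we know is by Kräss and Zacher [10], who derive Aronson–Bénilan and Harnack inequalities for the porous medium equation under curvature-dimension conditions. We need no such condition. For linear reversible chains, hitting times of sets are related to mixing in [12].

The contributions are as follows, all for strongly connected digraphs. (i) We characterize, for each protocol, when convergence is uniform over all initial states with a given consensus value. (ii) For the normalized polynomial protocol, we bound the worst-case time from both sides. The leading constant is exact when the accuracy tends to zero and the hitting time dominates. (iii) For the scaling-invariant protocol, we identify the order of the worst-case time at fixed accuracy. (iv) For reversible weights, we close the gaps in (ii) and (iii) up to universal constants. (v) We settle the conjecture of [1].

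Section II collects the tools. Section III proves (i), Section IV proves (ii)–(iv), and the appendix proves (v).

## II. Preliminaries

This section fixes the protocols and the random walk quantities used in our bounds.

### A. Graphs and protocols

Throughout, the digraph is strongly connected, with nodes $N=\{1,\dots,n\}$, $n\ge2$, and constant weights $W=(w_{ij})\ge0$, $w_{ii}=0$. Put $d_i=\sum_jw_{ij}$, and let $\Delta=W-\operatorname{diag}(d_i)$ be the negative Laplacian. Let $\pi$ be the positive probability vector with $\pi^\top\Delta=0$.

The weighting is *normalized* if all $d_i=1$, and *reversible* if $\pi_iw_{ij}=\pi_jw_{ji}$ for all $i,j$. Symmetric weightings and their row normalizations are reversible.

Functions act on vectors componentwise. We write $\pi(f)=\sum_i\pi_if_i$ and $\operatorname{osc}f=\max f-\min f$. Norms and variances are taken with respect to $\pi$. For $x\in\mathbb R^n_{>0}$ and $u=\ln x$, the polynomial, entropic and scaling-invariant protocols are

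$$\dot x_i=\prod_{j:\,w_{ij}>0}x_j^{w_{ij}}-x_i^{d_i},\tag{1}$$

$$\dot x_i=x_i(\Delta u)_i,\tag{2}$$

$$\dot x_i=(\Delta u)_i.\tag{3}$$

Equation (1) is the form given in [1] for balanced and for normalized weights. We use this in-degree form on all digraphs.

**Proposition 1** (Adapted from [1, Theorem 1]). *Along (1)–(3), $\max x$ is non-increasing, $\min x$ is non-decreasing, and $x(t)\to\bar x\mathbf 1$ exponentially fast. The constants are uniform for $x(0)$ in a compact subset of $\mathbb R^n_{>0}$, and $\bar x$ is continuous in $x(0)$.*

*Proof.* As in [1], each protocol reads $\dot u_i=a_i(x)(\Delta u)_i$ with $a_i$ positive and continuous. This gives the monotonicity, and hence bounds $0<a_-\le a_i\le a_+$ that are uniform on compact sets of initial states. The transition matrix over a unit time interval is stochastic and dominates the positive matrix $e^{-a_+\max_id_i}e^{a_-W}$ entrywise. It therefore contracts the oscillation by a fixed factor. Finally, $\bar x=\inf_t\max x(t)=\sup_t\min x(t)$ is both upper and lower semicontinuous. ∎

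The consensus value is $e^{\pi(u(0))}$ for (2) and $\pi(x(0))$ for (3), since these quantities are conserved. Let $\Sigma_c$ be the forward invariant set of positive states with consensus value $c$. The *worst-case consensus time* is

$$T_c(\varepsilon)=\inf\{t\ge0:\ \operatorname{osc}u(t)\le\varepsilon\ \text{ for all }x(0)\in\Sigma_c\}.\tag{4}$$

From this time on, every state is within a factor $e^\varepsilon$ of $c$.

We often use the Kamke–Müller comparison principle [13]. If $\dot z=F(t,z)$ is $C^1$ on $\mathbb R^n$ or $\mathbb R^n_{>0}$ and $\partial F_i/\partial z_j\ge0$ for $i\ne j$, then a subsolution that starts below a supersolution stays below it. This applies to (1) and (3), and to their subsystems when the remaining components are ordered.

### B. Random walks and hitting times

Consider the walk that jumps from $i$ to $j$ at rate $w_{ij}$; see [14] for background. The vector $h^S$ of expected hitting times of a non-empty set $S$ vanishes on $S$ and satisfies $\Delta h^S=-1$ off $S$. Write $h^k=h^{\{k\}}$ and define

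$$H=\max_{i,k}h^k_i,\qquad \Theta=\max_{i,\,S\neq\emptyset}\frac{h_i^S}{1+\ln(1/\pi(S))}\le H .$$

For real $a$, the maximum principle applied to $f-ah^S$ gives

$$\Delta f\ge-a\ \text{ off }S\quad\Longrightarrow\quad f\le\max_Sf+ah^S.\tag{5}$$

Taking for $S$ a minimum point of $f$, we obtain for $a\ge0$

$$\Delta f\ge-a\ \text{ on }N\quad\Longrightarrow\quad\operatorname{osc}f\le aH.\tag{6}$$

The mixing time $\tau$ is the least $t$ at which all rows of $e^{t\Delta}$ are within total variation distance $1/4$ of $\pi$. Thus $|e^{t\Delta}f-\pi(f)|\le\frac14\operatorname{osc}f$ for $t\ge\tau$.

The spectral gap $\gamma>0$ is the largest constant with $-\pi(f\Delta f)\ge\gamma\operatorname{Var}f$ for all $f$. For reversible weights it is the smallest positive eigenvalue of $-\Delta$.

The Green kernel is $g_{ik}=\pi(h^k)-h_i^k$. Since $\pi(\Delta h^k)=0$, we have $\Delta h^k=\mathbf 1_{\{k\}}/\pi_k-1$. Hence

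$$\sum_k\pi_kg_{ik}=0,\qquad f_i-\pi(f)=-\sum_k\pi_kg_{ik}(\Delta f)_k.\tag{7}$$

Indeed, in each identity both sides have mean zero and the same image under $\Delta$.

**Lemma 1** (Tails of the Green kernel). *Let $Y-6$ be exponentially distributed with mean one. If $v$ is a row or a column of $(g_{ik})$, then $|v|$ under $\pi$ is stochastically dominated by $\Theta Y$. In particular, $\|v\|_2\le\sqrt{50}\,\Theta$.*

*Proof.* We first show that $\min_Sv\le\pi(h^S)$ for every non-empty $S$. Applying (5) to $h^k$ gives

$$g_{ik}\ge\min_{j\in S}g_{jk}-h_i^S,\tag{8}$$

and averaging over $i$ proves the claim for columns. For rows, note that $1+\Delta h^S$ is non-negative, vanishes off $S$, and has mean one. By (7),

$$\pi(h^S)\ge\pi(h^S)-h^S_i=\sum_k\pi_kg_{ik}(1+\Delta h^S)_k\ge\min_{k\in S}g_{ik}.$$

Taking $S=\{v\ge\ell\}$ now gives $\pi\{v\ge\ell\}\le e^{1-\ell/\Theta}$.

For a column $v$ it follows that $\pi(v^-)=\pi(v^+)\le2\Theta$. Thus $S=\{v\ge-3\Theta\}$ has mass at least $1/3$, and (8) shows that every entry of $g$ is at least $-(4+\ln3)\Theta>-6\Theta$. Together, these bounds give $\pi\{|v|\ge\ell\}\le\min\{1,e^{6-\ell/\Theta}\}$. Finally, $\mathbb EY^2=50$. ∎

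## III. Uniform convergence to consensus

In this section we decide when the constants of Proposition 1 can be chosen uniformly on the non-compact set $\Sigma_c$. Put $\alpha_i=\min\{1,d_i\}$, let $A_k=(w_{ij}/\alpha_i)_{i,j\ne k}$, and write $\operatorname{spr}$ for the spectral radius.

**Theorem 1** (Uniform convergence). *Let $c>0$. Each of the protocols (1)–(3) satisfies one of the following alternatives.*

*(a) There are $t_0,C,\lambda>0$, depending only on $W$ and $c$, such that $\operatorname{osc}u(t)\le Ce^{-\lambda t}$ for all $t\ge t_0$ and all $x(0)\in\Sigma_c$.*

*(b) $T_c(\varepsilon)=\infty$ for every $\varepsilon>0$.*

*Protocol (3) satisfies (a), and protocol (2) satisfies (b). Protocol (1) satisfies (a) if and only if*

$$\operatorname{spr}(A_k)<1\quad\text{for every node }k\text{ with }d_k\le1.\tag{9}$$

*Proof.* By Proposition 1, (a) holds once all trajectories in $\Sigma_c$ lie in one compact subset of $\mathbb R^n_{>0}$ at a common time. In particular, $T_c(1)<\infty$ suffices. For (3), this is proved independently in Theorem 3.

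For (2), take $u(0)=\ln c+sf$ with $\pi(f)=0$ and $f\neq0$. Then $\operatorname{osc}u(t)=s\operatorname{osc}(e^{t\Delta}f)\to\infty$ as $s\to\infty$.

For (1) we use two observations. First, if $d_k\le1$, then $\dot x_k\ge-(1+x_k)$, so

$$1+x_k(t)\ge(1+x_k(0))e^{-t}.\tag{10}$$

Second, a bounded non-negative solution with one identically zero component tends to $0$. Indeed, $x_j\to0$ and $w_{ij}>0$ imply $\dot x_i=o(1)-x_i^{d_i}$, hence $x_i\to0$, and the graph is strongly connected. We call this the extinction property.

*Failure of (9) implies (b).* Let $d_k\le1$ and $\operatorname{spr}(A_k)\ge1$. Extend a non-negative Perron vector of $A_k$ by $v_k=0$. Then $v\neq0$ and $(Wv)_i\ge\alpha_iv_i$ for all $i$. Fix $M>c$, and let $x^s$ be the solution starting at $Me^{-sv}$, $s\ge0$.

Consider $X_i=Me^{-\sigma v_i}$ with $\sigma=s-Kt\ge0$. The right side of (1) at $X$ is

$$M^{d_i}\big(e^{-\sigma(Wv)_i}-e^{-\sigma d_iv_i}\big).$$

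This is non-positive if $v_i=0$ or $d_i\le1$, and otherwise at most $M^{d_i-1}X_i$. As $\dot X_i=Kv_iX_i$, the function $X$ is a supersolution on $[0,s/K]$ for a large $K$ independent of $s$.

As $s\to\infty$, the solutions $x^s$ decrease. Their limit solves (1), by dominated convergence in the integral equation, and vanishes on the support of $v$. By extinction, the consensus value of $x^s$ is below $c$ for large $s$. For $s=0$ it equals $M$. By continuity, $\Sigma_c$ contains a state with $x_k(0)=M$. Since $M$ is arbitrary and $\min x(t)\le c$, (10) proves (b).

*Condition (9) implies (a).* Let $S=\{k:d_k\le1\}$, and suppose first that $S=\emptyset$. Put $\kappa=\min_i(d_i-1)>0$. The vector $p=\dot u$ satisfies

$$p_i=x_i^{d_i-1}\big(e^{(\Delta u)_i}-1\big),\qquad \dot p_i=(d_i-1)p_i^2+x_i^{d_i-1}e^{(\Delta u)_i}(\Delta p)_i .$$

Comparison with $-1/(\kappa(t+\delta))$ for small $\delta>0$ gives $p\ge-1/(\kappa t)$.

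Let $B=\kappa^{-1}\max_i(c/e)^{1-d_i}$, $t>B(1+H)$, and $f=\max\{u(t),\ln c-1\}$. Where $f_i=u_i$, we have $(\Delta f)_i\ge(\Delta u)_i\ge\ln(1-B/t)$. Elsewhere $(\Delta f)_i\ge0$. By (6), $\operatorname{osc}f\le HB/(t-B)<1$. Since $\max f\ge\ln c$, this forces $f=u(t)$, and so $T_c(1)<\infty$.

Now let $S\ne\emptyset$. We proceed in three steps.

*Step 1: the states in $S$ are bounded.* Fix $k\in S$ and $b>0$. By (9), the vector $q=(I-A_k)^{-1}(1/\alpha_i)_{i\ne k}$ is positive. With $q_k=0$, it satisfies $(Wq)_i=\alpha_iq_i-1$ for $i\neq k$. Put

$$\eta=\min_{i\ne k}b^{d_i-1}/q_i,\qquad\theta=1-e^{-\eta t},\qquad X_i=b\theta^{q_i}.$$

For $i\ne k$ and $t>0$, the right side of (1) at $X$ is

$$b^{d_i}\big(\theta^{\alpha_iq_i-1}-\theta^{d_iq_i}\big)\ge b^{d_i}\theta^{q_i-1}(1-\theta)\ge\dot X_i .$$

Comparison with $X(\cdot+\delta)$ for small $\delta>0$ shows that every positive solution satisfies

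$$x_k\ge b\ \text{ on }[0,t]\quad\Longrightarrow\quad x_i(t)\ge b(1-e^{-\eta t})^{q_i}\ \text{ for all }i.\tag{11}$$

Take $b=2c$, and $t$ so large that all these lower bounds exceed $c$. No trajectory in $\Sigma_c$ can satisfy the premise, so (10) gives $x_k(0)\le(1+2c)e^t$. Hence there is $C_0\ge1$ with $x_k\le C_0$ on $\Sigma_c$ for all $k\in S$.

*Step 2: all states are bounded after time one.* Assume $S\ne N$, and let $\beta=\min_{i\notin S}(d_i-1)h_i^S>0$. Put $X=C_0e^{\sigma h^S}$, where

$$\dot\sigma=-e^{\beta\sigma}(1-e^{-\sigma})/H$$

and $\sigma(0)>0$ is so large that $X(0)\ge x(0)$. For $i\notin S$, the right side of (1) at $X$ equals $-X_i^{d_i}(1-e^{-\sigma})\le\dot X_i$. Thus $x\le X$. Since $\int_1^\infty e^{-\beta\sigma}d\sigma<\infty$, the value $\sigma(1)$ is bounded independently of $\sigma(0)$. Therefore $\max x(t)$ is uniformly bounded for $t\ge1$.

*Step 3: the states are eventually bounded away from zero.* Fix $k\in S$. There are $b>0$ and $t_1$ such that every trajectory in $\Sigma_c$ has $x_k\ge2b$ at some time in $[1,t_1]$. Otherwise, Step 2 and the Arzelà–Ascoli theorem would produce a bounded non-negative solution on $[1,\infty)$ with $x_k\equiv0$ and $\max x\ge c$, contrary to extinction.

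By (10), $x_k$ then stays at least $b$ for a further time $t_2=\ln\frac{1+2b}{1+b}$. By (11) and the monotonicity of $\min x$, there is a uniform positive lower bound on $\min x(t_1+t_2)$. With Step 2, this proves (a). ∎

**Example 1.** Condition (9) holds if all $d_i>1$. It also holds if all $d_i\le1$, because $A_k$ is then a proper principal submatrix of an irreducible stochastic matrix. On a connected undirected graph with unit weights and $n\ge3$, it holds exactly when there is no leaf.

## IV. Worst-case consensus times

We now quantify alternative (a) for the normalized polynomial protocol and for the scaling-invariant protocol.

### A. Polynomial protocol

For normalized weights, (1) is homogeneous of degree one. Hence $T(\varepsilon):=T_c(\varepsilon)$ does not depend on $c$, and is the worst-case time over all positive initial states.

**Theorem 2** (Hitting time law). *For protocol (1) with normalized weights and $0<\varepsilon\le1/8$,*

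$$\max\{e^{-\varepsilon}H,\tau\}\le T(\varepsilon)\le\big(\sqrt H+\sqrt\Lambda\big)^2,\qquad\Lambda=\min\{1/\gamma,4\tau\}\ln\frac{8H}{\varepsilon}.$$

*In particular, $T(\varepsilon)/H\to1$ along every sequence of such digraphs and accuracies with $\varepsilon\to0$ and $\Lambda/H\to0$.*

*Proof.* Note that $H\ge1$. The ratio $\rho=e^{\Delta u}$ of inflow to outflow satisfies

$$\dot u=\rho-1,\qquad\dot\rho=\rho\,\Delta\rho,\qquad\pi(\ln\rho)=0.\tag{12}$$

Every positive $\rho$ with $\pi(\ln\rho)=0$ comes from some state, since the range of $\Delta$ consists of all vectors of mean zero.

The equation for $\rho$ obeys the comparison principle. Thus $\min\rho\le1$ is non-decreasing and $\max\rho\ge1$ is non-increasing. For $a\ge1$, the solution $a\rho(at)$ starts above $\rho(t)$ and stays above it. Hence $t\rho(t)$ is non-decreasing. With (6), this gives

$$\Delta\rho\ge-1/t,\qquad|\rho-1|\le\omega(t):=\operatorname{osc}\rho(t)\le H/t.\tag{13}$$

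*Upper bound through $\gamma$.* Let $F=\pi(\rho)-1$, so that $\dot F\le-\gamma\operatorname{Var}\rho$. The Cartwright–Field inequality [15] states that

$$\pi(\rho)-e^{\pi(\ln\rho)}\le\frac{\operatorname{Var}\rho}{2\min\rho}$$

for positive $\rho$. For $t\ge H$, it gives $\dot F\le-2\gamma(1-H/t)F\le-2\gamma(1-\sqrt{H/t})F$. Since $F(H)\le1$, we obtain $F(t)\le e^{-2\gamma(\sqrt t-\sqrt H)^2}$.

With $z=\Delta u$, we have $F=\pi(e^z-1-z)\ge\frac12\pi(z^+)^2$. By (7) and $|g_{ik}-g_{jk}|\le H$,

$$\operatorname{osc}u(t)\le H\|z\|_1=2H\pi(z^+)\le3He^{-\gamma(\sqrt t-\sqrt H)^2},\qquad t\ge H.$$

This proves the upper bound with $1/\gamma$.

*Upper bound through $\tau$.* The vector $y=t\rho$ satisfies $\dot y=\rho(1+\Delta y)$, and $1+\Delta y\ge0$ by (13). Let $m$ and $M$ be the minimum and maximum of $\rho(t)$. At later times, $m(1+\Delta y)\le\dot y\le M(1+\Delta y)$. Comparison with these two linear equations yields

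$$m\ell+e^{m\ell\Delta}y(t)\le y(t+\ell)\le M\ell+e^{M\ell\Delta}y(t).$$

Take $a\ge\tau$, $\ell=\tau(H+a)/a$ and $t\ge H+a$. Then $m\ell\ge\tau$ by (13), and $\ell\le t$. Therefore

$$\omega(t+\ell)\le\frac{\ell+t/2}{\ell+t}\,\omega(t)\le\tfrac34\,\omega(t).$$

By (12) and Proposition 1, $\operatorname{osc}u(t)\le\int_t^\infty\omega$. Since $\omega$ is non-increasing, for integers $j\ge0$ we get

$$\operatorname{osc}u(H+a+j\ell)\le4\ell\,\frac H{H+a}\left(\tfrac34\right)^j\le4H\left(\tfrac34\right)^j .$$

Choose $j=\lceil\log_{4/3}(4H/\varepsilon)\rceil$ and $a=\tau+\sqrt{Hj\tau}$. Then $H+a+j\ell\le(\sqrt H+\sqrt{(j+1)\tau})^2$ and $j+1\le4\ln(8H/\varepsilon)$, as required.

*Lower bound through $H$.* Let $h_i^k=H$ and $\delta>0$. Set $\rho_j(0)=h_j^k/\delta$ for $j\ne k$, and choose $\rho_k(0)>0$ so that $\pi(\ln\rho(0))=0$. The vector $h^k/(t+\delta)$ solves $\dot\rho=\rho\Delta\rho$ and vanishes at $k$. By comparison,

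$$\frac H{t+\delta}\le\rho_i(t)\le e^{\operatorname{osc}u(t)} .$$

Put $t=T(\varepsilon)$ and let $\delta\to0$.

*Lower bound through $\tau$.* The inequality $e^z-1\ge z$ and the inequality of arithmetic and geometric means give

$$\dot u\ge\Delta u,\qquad\dot x\le\Delta x.\tag{14}$$

For $t<\tau$, there is a set $S$ such that $p=e^{t\Delta}\mathbf 1_S$ has $\operatorname{osc}p>1/4$. Start from $u(0)=\mathbf 1_S$. Then (14) implies

$$p\le u(t)\le\ln(1-p+ep)\le p+1/8,$$

where the last inequality is Hoeffding's lemma [16]. Hence $\operatorname{osc}u(t)>1/8$. ∎

### B. Scaling-invariant protocol

For this protocol, hitting times are discounted according to the size of the target set.

**Theorem 3** (Set hitting time law). *For protocol (3) with arbitrary weights, $c>0$ and $0<\varepsilon\le1$,*

$$e^{-2\varepsilon}c\,\Theta\le T_c(\varepsilon)\le70\,c\,\Theta/\varepsilon .$$

*Proof.* If $x(t)$ is a solution, so is $ax(t/a)$. Hence $T_c=cT_1$, and we may assume $\pi(x)=1$. Comparison for $a\ge1$ shows that $x(t)/t$ is non-increasing. Since $\pi(\Delta u)=0$, it follows that

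$$\dot u\le1/t,\qquad\Delta u\le x/t,\qquad\|\Delta u\|_1\le2/t.\tag{15}$$

*Upper bound.* By (7) and (15), $v=u-\pi(u)$ is a combination of columns of $g$ whose coefficients have total absolute value at most $2/t$. The function $(e^r-1)^2$ is convex and increasing for $r\ge0$, and vanishes at $0$. For $t\ge40\Theta$, Jensen's inequality and Lemma 1 give

$$\|e^v-1\|_2^2\le\mathbb E\big(e^{2\Theta Y/t}-1\big)^2\le\Big(\frac{40\Theta}t\Big)^2\,\mathbb E\big(e^{Y/20}-1\big)^2 .$$

The last expectation equals $e^{0.6}/0.9-2e^{0.3}/0.95+1<0.2$. Since $x=e^{\pi(u)}e^v$ and $\pi(u)\le0$, we have $\operatorname{Var}x\le\operatorname{Var}e^v$. Thus

$$\|x(t)-1\|_2\le18\Theta/t,\qquad t\ge40\Theta.\tag{16}$$

To obtain a pointwise bound, let $\tilde u$ be the time average of $u$ over $[t,t+s]$. Then $\Delta\tilde u=(x(t+s)-x(t))/s$, and (15) gives

$$u(t+s)-\frac s{2t}\le\tilde u\le u(t)+\frac s{2t}.$$

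As $\min u(t+s)\ge\min u(t)$, we get $\operatorname{osc}u(t+s)\le s/t+\operatorname{osc}\tilde u$. By (7), the Cauchy–Schwarz inequality and Lemma 1 for rows,

$$\operatorname{osc}u(t+s)\le\frac st+\frac{15\Theta}s\,\|x(t+s)-x(t)\|_2,\qquad s,t>0.\tag{17}$$

For $s=20\Theta$ and $t=47\Theta/\varepsilon$, the right side is at most $\varepsilon$ by (16).

*Lower bound.* Let $\emptyset\ne S\ne N$ and $0<\delta<e^{-\varepsilon}$. Take $x(0)$ with mean one, equal to $\delta$ off $S$ and constant on $S$. Then $x\le1/\pi(S)$ at all times. Put $t=T_1(\varepsilon)$ and $U=\int_0^tu(r)\,dr$.

Off $S$ we have $\Delta U=x(t)-\delta\ge e^{-\varepsilon}-\delta$. By (5),

$$U\le t\ln(1/\pi(S))-(e^{-\varepsilon}-\delta)h^S .$$

On the other hand, (15) gives $u(r)\ge u(t)+\ln(r/t)$ for $r\le t$, so $U\ge-(1+\varepsilon)t$. Letting $\delta\to0$, we obtain

$$e^{-\varepsilon}h^S\le t\big(1+\varepsilon+\ln(1/\pi(S))\big)\le te^\varepsilon\big(1+\ln(1/\pi(S))\big).$$

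Maximizing over $S$ and the starting node completes the proof. ∎

### C. Reversible weightings

Reversibility removes the remaining gaps. We write $\asymp$ for two-sided bounds with universal constants.

**Theorem 4** (Exact order). *Let the weighting be reversible and $0<\varepsilon\le1/8$. For protocol (1) with normalized weights,*

$$T(\varepsilon)\asymp H+\frac1\gamma\ln\frac1{\gamma\varepsilon}.$$

*For protocol (3), without normalization,*

$$T_c(\varepsilon)\asymp c\Big(\Theta+\frac1\gamma\ln\frac1\varepsilon\Big).$$

*Proof.* Take $c=1$. Both protocols give $\dot y=\Delta\phi(y)$ with $\pi(y)=0$. For (1), $y=\Delta u$ and $\phi(y)=e^y-1$. For (3), $y=x-1$ and $\phi(y)=\ln(1+y)$. If $\phi'\ge a>0$ on $[\min y,\max y]$, reversibility gives

$$\frac d{dt}\|y\|_2^2=-\sum_{i,j}\pi_iw_{ij}(y_i-y_j)\big(\phi(y_i)-\phi(y_j)\big)\le-2a\gamma\|y\|_2^2.\tag{18}$$

*Upper bounds.* For (1), use Theorem 2 and $\ln(8H/\varepsilon)\le8\gamma H+\ln(1/(\gamma\varepsilon))$. The last logarithm is positive because $\gamma\le2$.

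For (3), let $t_1=70\Theta$. By Theorem 3 and (16), $x\le e$ from time $t_1$ on, and $\|y(t_1)\|_2\le1$. Hence $\|y(t)\|_2\le e^{-\gamma(t-t_1)/e}$ by (18). Now apply (17) with $s=\varepsilon\Theta$ and $t=t_1+(e/\gamma)\ln(64/\varepsilon^2)$.

*Lower bounds.* Let $-\Delta f=\gamma f$ with $\|f\|_\infty=1$. By (7) and Lemma 1, $\|f\|_2\ge1/(8\gamma\Theta)$.

Start from $y(0)=f/4$. By comparison, $|y|\le1/4$ at all times. On this interval, $\phi'\ge3/4$ and $|\phi(y)-y|\le y^2$. Therefore

$$\|y\|_2^2\le\tfrac1{16}\|f\|_2^2\,e^{-3\gamma t/2},\qquad\frac d{dt}\pi(fy)=-\gamma\pi(f\phi(y))\ge-\gamma\pi(fy)-\gamma\|y\|_2^2 .$$

Integration gives $\pi(fy(t))\ge\frac18\|f\|_2^2\,e^{-\gamma t}$.

For (1), $\pi(fy)=-\gamma\pi(fu)\le\gamma\|f\|_2\operatorname{osc}u$. For (3), $\pi(fy)\le\frac12\|f\|_2\operatorname{osc}x\le\|f\|_2\operatorname{osc}u$. Using $\ln(64\gamma\Theta)\le64\gamma\Theta$, we obtain respectively

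$$T(\varepsilon)\ge\frac1\gamma\ln\frac1{\gamma\varepsilon}-64\Theta,\qquad T_1(\varepsilon)\ge\frac1\gamma\ln\frac1\varepsilon-64\Theta .$$

Theorems 2 and 3 give $\Theta\le H\le2T(\varepsilon)$ in the first case and $\Theta\le2T_1(\varepsilon)$ in the second. The lower bounds follow. ∎

**Example 2.** The normalized complete graph, $w_{ij}=1/(n-1)$, has $H=n-1$, $\gamma=n/(n-1)$ and $\Theta=(n-1)/(1+\ln n)$. At accuracy $\varepsilon=1/n$, the polynomial protocol has worst-case time $n+O(\sqrt{n\ln n})$, although its linearization relaxes in unit time. The scaling-invariant protocol has worst-case time of order $cn/\ln n$.

**Example 3.** On the normalized undirected cycle, $H$, $\tau$ and $1/\gamma$ are all of order $n^2$, while $T(1/8)\asymp n^2\ln n$. So the logarithm in Theorem 2 cannot be removed. On the directed cycle, $H=n-1$ and $\tau\asymp n^2$, so the mixing time cannot be omitted either.

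## V. Conclusion

On fixed strongly connected digraphs, we have determined exactly when each protocol of [1] converges uniformly over the states with a given consensus value. For the normalized polynomial protocol and the scaling-invariant protocol, the worst-case times are governed by a random walk, and their order is known for all reversible weights. Without reversibility, our bounds leave a logarithmic factor for the former and a factor $1/\varepsilon$ for the latter. For non-normalized polynomial weights, we have not determined the sharp time.

## Appendix: The consensus value of the polynomial protocol

Write $\mathsf a=\pi(x(0))$ and $\mathsf g=e^{\pi(u(0))}$. On balanced graphs these are the ordinary arithmetic and geometric means. Let $\operatorname{agm}(a,b)$ be the common limit of the iteration $(a,b)\mapsto((a+b)/2,\sqrt{ab})$. The conjecture of [1] is that $\operatorname{agm}(\mathsf a,\mathsf g)\le\bar x\le\mathsf a$ for normalized balanced weights.

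**Theorem 5** (Consensus value). *For protocol (1) with normalized weights, $\mathsf g\le\bar x\le\mathsf a$. On the normalized complete graph with any $n\ge5$, some initial state has $\bar x<\operatorname{agm}(\mathsf a,\mathsf g)$. Moreover, every continuous function of $(\mathsf a,\mathsf g)$ that bounds $\bar x$ from below on all normalized complete graphs is at most $\mathsf g$ whenever $\mathsf a\ge\mathsf g$.*

*Proof.* By (14), $\pi(u)$ is non-decreasing and $\pi(x)$ is non-increasing. This proves the first claim.

On the complete graph, put $m=n-1$ and $u(0)=(s_0,0,\dots,0)$ with $s_0\ge0$. By symmetry, $u_2=\dots=u_n$. With $s=u_1-u_2$, we have $\dot u_2=e^{s/m}-1$ and $\dot s=e^{-s}-e^{s/m}$. Hence

$$\ln\bar x=\int_0^{s_0}\frac{1-e^{-s/m}}{1-e^{-ns/m}}\,ds.\tag{19}$$

The integrand is at most $1-e^{-s/m}+(s/m)/(e^{ns/m}-1)$. For $s_0=m$, we therefore have

$$\ln\bar x\le\frac me+\frac{\zeta(2)\,m}{n^2},\qquad\mathsf a=\frac{e^m+m}n,\qquad\mathsf g=e^{m/n}.$$

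Two steps of the iteration give $\operatorname{agm}(\mathsf a,\mathsf g)^2\ge\frac12(\mathsf a+\mathsf g)\sqrt{\mathsf a\mathsf g}$.

For $n=5$, we have $\mathsf a>11.7$ and $\mathsf g>2.2$, so $\operatorname{agm}(\mathsf a,\mathsf g)>5.9$, whereas $\bar x<e^{1.74}<5.7$. For $n\ge6$,

$$\ln\operatorname{agm}(\mathsf a,\mathsf g)\ge\tfrac34\ln\mathsf a+\tfrac14\ln\mathsf g-\tfrac12\ln2\ge\tfrac34(m-\ln n)-0.14>\frac me+0.23\ge\ln\bar x .$$

The strict inequality holds at $n=6$, and its margin increases with $n$.

Finally, the integrand in (19) equals $1/\sum_{j=0}^me^{-js/m}\le e^{s/2}/n$. Fix $r\ge1$ and take $e^{s_0}=1+(r-1)n$. Then $\mathsf a=r$, while $\mathsf g\to1$ and $0\le\ln\bar x\le2e^{s_0/2}/n\to0$ as $n\to\infty$. Rescaling the initial state proves the last claim. ∎

The upper bound $\mathsf a$ is attained on normalized directed cycles, where (1) is linear.
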